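# A Short Proof of Locality for Linearly-Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The locality theorem of Brown, Rossi, Solovey, Wolf and Pavone states that an agent who solves only the $k$-hop part of a separable, linearly-constrained, strongly convex problem makes an error of at most $C\lambda^k$. We give a short proof of such a bound from one matrix identity and the mean value theorem. The hypotheses and the rate $\lambda$ are exactly the original ones. Our constant is at most $C$ if the objective is quadratic, if $L/\mu\le 4$, or if the constraint matrix has condition number at least $\sqrt5$. In the remaining cases we may fall short of $C$, by a factor less than $\sqrt5$. The original argument does not establish $C$ either. One of its steps is false, and our constant always improves on the one given by its direct repair.

## I. Introduction

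In many networked optimization problems, each agent needs only its own coordinate of the optimum. It can estimate that coordinate by collecting the data within $k$ hops, discarding everything else, and solving the smaller problem. Brown et al. [1] state that the error of this estimate decays exponentially in $k$, at a rate governed by the square root of a condition number.

Their argument has several stages. It rewrites the local problem as a perturbed global problem and integrates the sensitivity formula of Rebeschini and Tatikonda [2] along the perturbation. It then approximates the integrand by Conjugate Residual iterates, tracks their supports, and invokes the convergence theorem for that method. The last stages are close to the Chebyshev argument of Demko, Moss and Smith [3] for inverses of band matrices. Polynomial approximation also underlies the sensitivity bounds of Shin, Anitescu and Zavala [4], who treat more general programs at a different rate. A journal version of [1] appeared as [5]. All our comparisons refer to [1].

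Our approach draws on the weighted estimates of Combes and Thomas [6] and of Agmon (see [7]). The sign-flip comparison we use is familiar from proofs of Wielandt's inequality, and replacing a gradient difference by a mean-value Hessian is standard. Two ideas come from [1]: extending the local solution by the unconstrained minimizer, and controlling it through objective values. We have not seen the hyperbolic tangent identity (6) elsewhere.

*Statement of Contribution:* We compare the local and global solutions directly, through their optimality conditions. The decay comes from a single diagonal contraction. The proof needs no differentiability of the solution map, no iterative method and no approximation theory, and it uses no result of [1]. For every problem in the class we obtain the rate of [1], with a constant free of the factor $\sigma_{\max}(A)/\sigma_{\min}(A)$.

*Organization:* Section II fixes notation. Section III states the theorem and two lemmas, and compares the constants. Section IV contains the proofs. Section V gives a counterexample to a step in [1], and Section VI concludes.

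## II. Notation and Assumptions

We consider the problem

$$\min_{x\in\mathbb R^N}\ f(x)=\sum_l f_l(x_l)\quad\text{subject to}\quad Ax=b. \tag{1}$$

Each $f_l$ is twice continuously differentiable with $0<\mu\le f_l''\le L$, and $A\in\mathbb R^{M\times N}$ has full row rank. We write $x^*$ for the solution of (1) and $x^*_{UC}$ for the unconstrained minimizer of $f$. The norm $\|\cdot\|$ is Euclidean, and $\|v\|_\Sigma^2=v^T\Sigma v$. The $l$th diagonal entry of a diagonal matrix $\Sigma$ is $\Sigma_l$.

Let $\kappa(x)$ be the condition number of $A\nabla^2f(x)^{-1}A^T$, and set

$$\kappa=\sup_x\kappa(x),\qquad \lambda=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \rho=\frac{\|b-Ax^*_{UC}\|}{\sigma_{\min}(A)},\qquad \nu=\max_l\frac{\sup f_l''}{\inf f_l''}.$$

Then $1\le\nu\le L/\mu$, and $\nu=1$ when $f$ is quadratic.

Call a diagonal matrix $\Sigma$ *admissible* if $\Sigma=\nabla^2f(\xi)^{-1}$ for some $\xi$. In that case $A\Sigma A^T$ has condition number at most $\kappa$. By separability, $\Sigma$ is admissible exactly when each $\Sigma_l$ lies in the range of $1/f_l''$, which is an interval. Hence a diagonal matrix whose entries lie between those of two admissible matrices is admissible.

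## III. The Locality Bound and Its Algorithmic Implications

### A. Problem Statement

Two variables are adjacent if they occur in a common constraint. Fix a variable $i$ and an integer $k\ge1$. A constraint is *retained* if all its variables lie within distance $k$ of $i$, and *cut* otherwise. The local solution $x^{(k)}$ minimizes the sum of the $f_l$ over the variables within distance $k$ of $i$, subject to the retained constraints. We want to bound $|x^{(k)}_i-x^*_i|$.

### B. The Locality Bound

**Theorem III.1 (Locality).** *Let $\gamma=\min\{\sqrt\nu,\,5\}$. Then*

$$|x_i^{(k)}-x_i^*|\le C'\lambda^k,\qquad C'=2\sqrt{\gamma L/\mu}\;\rho. \tag{2}$$

We make two normalizations for the proof. By translation, assume $x^*_{UC}=0$ and $f(0)=0$, so that $\rho=\|b\|/\sigma_{\min}(A)$. Also assume $\kappa>1$. The proof uses $\kappa$ only as an upper bound, so the case $\kappa=1$ follows by a limit.

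Extend $x^{(k)}$ by zeros to $\hat x\in\mathbb R^N$. By separability, $\hat x$ minimizes $f$ subject to the retained constraints. So there are multipliers with

$$\nabla f(x^*)=A^Ty^*,\qquad \nabla f(\hat x)=A^T\hat y,$$

where $\hat y$ vanishes on the cut constraints. Put

$$e=x^*-\hat x,\qquad w=y^*-\hat y,\qquad g=A^Tw=\nabla f(x^*)-\nabla f(\hat x).$$

The vector $Ae$ vanishes on the retained constraints. Our first lemma bounds these differences without reference to distance.

**Lemma III.2 (Comparing the two solutions).**

*(a) There are admissible matrices $S$ and $B$ such that $e=Sg$, $\;g^TBg\le L\rho^2$, and, for every $l$,*

$$\mu e_l^2\le B_lg_l^2\le 2e_lg_l,\qquad \mu e_l^2\le e_lg_l\le\sqrt\nu\,B_lg_l^2. \tag{3}$$

*(b) For every $v\in\mathbb R^M$,*

$$\sum_l|e_l|\,|(A^Tv)_l|\le2\sqrt\kappa\,\|b\|\,\|v\|. \tag{4}$$

Our second lemma supplies the decay. Define the *level* $n(c)$ of a constraint $c$ as the distance from $i$ to the nearest variable of $c$, capped at $k$. Since the variables of a constraint are pairwise adjacent:

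- constraints containing variable $i$ have level $0$;
- constraints sharing a variable have levels differing by at most $1$;
- cut constraints have level $k$.

Let $\tau=\log(1/\lambda)$, and define the $M\times M$ matrices

$$T=\operatorname{diag}\big(\tanh(\tau n(c))\big),\qquad J=\operatorname{diag}\big((-1)^{n(c)}\big).$$

**Lemma III.3 (Contraction).** *For every admissible $\Sigma$ and every $y\in\mathbb R^M$,*

$$\|A^TTy\|_\Sigma\le\|A^Ty\|_\Sigma. \tag{5}$$

### C. Algorithmic Implications

Since $\log(1/\lambda)\ge2/\sqrt\kappa$, the truncation algorithm of [1] reaches accuracy $\epsilon$ in every coordinate once the neighborhood radius satisfies

$$k\ge\tfrac12\sqrt\kappa\,\log(C'/\epsilon).$$

### D. Discussion

Theorem III.1 of [1] asserts (2) with the constant

$$C=2\Big(1+\sqrt{L/\mu}\Big)\frac{\sigma_{\max}(A)}{\sigma_{\min}(A)}\,\rho .$$

The two constants are related by

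$$C'=\frac{\sqrt\gamma}{1+\sqrt{\mu/L}}\cdot\frac{\sigma_{\min}(A)}{\sigma_{\max}(A)}\;C .$$

Thus $C'\le C$, and the statement of [1] follows in full, in each of these cases:

1. $f$ is quadratic, since then $\gamma=1$.
2. $L/\mu\le4$, since then $\sqrt\gamma\le\sqrt2<3/2\le 1+\sqrt{\mu/L}$.
3. $\sigma_{\max}(A)/\sigma_{\min}(A)\ge\sqrt5$, for any $f$.

If all three conditions fail, $C'$ may exceed $C$, by a factor less than $\sqrt5$. For those problems we prove the stated rate but not the stated constant.

## IV. Proofs of Main Results

### A. Comparing the local and global solutions

*Proof of Lemma III.2.* (a) The mean value theorem, applied to each $f_l'$, gives an admissible $S$ with $e=Sg$. In particular $\mu e_l^2\le e_lg_l$. Define

$$D_l=f_l(x_l^*)-f_l(\hat x_l)-f_l'(\hat x_l)e_l=\int_{\hat x_l}^{x_l^*}\big(f_l'(s)-f_l'(\hat x_l)\big)\,ds .$$

Substituting $p=f_l'(s)-f_l'(\hat x_l)$ turns the integral into $\int_0^{g_l}p\,dp/f_l''(s(p))$. By the mean value theorem for integrals, $2D_l=B_lg_l^2$ with $B$ admissible.

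Taylor's theorem also gives $2D_l=f_l''(\xi_l)e_l^2\ge\mu e_l^2$ for some $\xi_l$. Multiplying the two expressions for $2D_l$ yields $(e_lg_l)^2\le\nu(2D_l)^2$. Convexity gives $D_l\le e_lg_l$. This proves (3).

The point $z=A^T(AA^T)^{-1}b$ is feasible for (1) and has $\|z\|\le\rho$. Moreover $\nabla f(\hat x)^Te=\hat y^TAe=0$ and $f(\hat x)\ge0$. Therefore

$$g^TBg=2\sum_lD_l=2f(x^*)-2f(\hat x)\le2f(z)\le L\rho^2 .$$

(b) Let $(x,y)$ be either $(x^*,y^*)$ or $(\hat x,\hat y)$. Since $\nabla f(0)=0$, the mean value theorem gives $x=\Sigma A^Ty$ with $\Sigma$ admissible. Let $a$ be the smallest eigenvalue of $A\Sigma A^T$. Then

$$\|A^Ty\|_\Sigma^2=y^TAx=y^Tb\le\|A^Ty\|_\Sigma\,\|b\|/\sqrt a .$$

By the Cauchy–Schwarz inequality,

$$\sum_l|x_l|\,|(A^Tv)_l|\le\|A^Ty\|_\Sigma\|A^Tv\|_\Sigma\le\frac{\|b\|}{\sqrt a}\,\sqrt{\kappa a}\,\|v\| .$$

Adding the two cases gives (4). ∎

### B. The contraction

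*Proof of Lemma III.3.* Let $P=A\Sigma A^T$. Since $J$ is orthogonal,

$$\kappa P\succeq\lambda_{\max}(P)I\succeq JPJ .$$

The entry $P_{cc'}$ vanishes unless $|n(c)-n(c')|\le1$, and $\cosh\tau=(\kappa+1)/(\kappa-1)$. So the $(c,c')$ entry of $\kappa P-JPJ$ equals

$$(\kappa-1)\cosh\big(\tau n(c)-\tau n(c')\big)P_{cc'} .$$

Let $V=\operatorname{diag}\big(1/\cosh(\tau n(c))\big)$. The identity $1-\tanh s\tanh t=\cosh(s-t)/(\cosh s\cosh t)$ gives, entry by entry,

$$P-TPT=\frac{1}{\kappa-1}\,V(\kappa P-JPJ)V . \tag{6}$$

The right side is positive semidefinite, which is (5). ∎

### C. Combining the estimates

*Proof of Theorem III.1.* On level $n$, the diagonal entries of $I-T$ equal

$$u_n=1-\tanh(\tau n)=\frac{2\lambda^{2n}}{1+\lambda^{2n}} .$$

Put $h=A^T(I-T)w$. The constraints containing variable $i$ have level $0$, and $Ae$ is supported on level $k$. Hence

$$h_i=g_i,\qquad h^Te=w^T(I-T)Ae=u_k\,g^Te. \tag{7}$$

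Lemma III.3 with $y=w$ says that $\|g-h\|_\Sigma\le\|g\|_\Sigma$. Expanding the square gives

$$\Sigma_ig_i^2\le\|h\|_\Sigma^2\le2h^T\Sigma g\qquad\text{for every admissible }\Sigma. \tag{8}$$

Two choices of $\Sigma$ give the two values of $\gamma$.

*The bound with $\sqrt\nu$.* Take $\Sigma=S$, so that $\Sigma g=e$. By (7), (8) and Lemma III.2(a),

$$\mu e_i^2\le e_ig_i\le2u_k\,g^Te\le4\lambda^{2k}\sqrt\nu\,L\rho^2. \tag{9}$$

This already proves decay at rate $\lambda$ for every problem of the form (1). The second choice replaces $\sqrt\nu$ by an absolute constant.

*The bound with $5$.* We move $\Sigma$ from $S$ toward $B$ as we approach the cut. For each variable $l$, choose $n\in\{1,\dots,k\}$ such that all constraints containing $l$ have level $n-1$ or $n$. Put $m_l=(u_{n-1}+u_n)/2$, so that $m_l\ge u_k$.

On these two levels, $I-T$ agrees with $m_lI\pm\frac12(u_{n-1}-u_n)J$ for one choice of sign. Since $\lambda^2u_{n-1}\le u_n\le u_{n-1}$,

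$$\Big|\frac{h_l}{m_l}-g_l\Big|\le\frac{1-\lambda^2}{1+\lambda^2}\,|(A^TJw)_l|\le\frac{2}{\sqrt\kappa}\,|(A^TJw)_l|. \tag{10}$$

Take the admissible matrix with entries

$$\Sigma_l=\Big(1-\frac{u_k}{m_l}\Big)S_l+\frac{u_k}{m_l}B_l ,$$

and let $d=e-Bg$. Then $(\Sigma g)_l=e_l-u_kd_l/m_l$. By (3), we have $\Sigma_ig_i^2\ge\mu e_i^2$ and $|d_l|\le|e_l|$. Using (7), then (10) and (4),

$$\frac{h^T\Sigma g}{u_k}=g^TBg-\sum_ld_l\Big(\frac{h_l}{m_l}-g_l\Big)\le L\rho^2+4\|b\|\,\|w\| .$$

Next, $\sigma_{\min}(A)^2\|w\|^2\le\|g\|^2\le L\,g^TBg\le L^2\rho^2$, so $\|b\|\,\|w\|\le L\rho^2$. Now (8) gives

$$\mu e_i^2\le2u_k\cdot5L\rho^2\le4\lambda^{2k}\cdot5L\rho^2. \tag{11}$$

Since $e_i=x_i^*-x_i^{(k)}$, inequalities (9) and (11) prove (2). ∎

## V. An Example

The derivation of $C$ in [1] applies the inequality $\sigma_{\min}(A)\|v\|\le\|Av\|$ to vectors of the form $v=\Sigma A^Ty$. It does so in the sensitivity estimate and again at the end of the main proof. The inequality holds on the row space of $A$, but these vectors need not lie there.

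The resulting sensitivity bound, Theorem III.3 of [1], is false as stated. Take

$$f(x)=\tfrac12\big(x_1^2+q^2x_2^2\big),\qquad A=\begin{pmatrix}1&q\end{pmatrix},\qquad q=\sqrt{L/\mu}\ge4 .$$

The solution is $x^*=\big(b/2,\ b/(2q)\big)$. Changing $b$ by $\Delta\ne0$ moves $x_1^*$ by $|\Delta|/2$. That theorem allows at most $2|\Delta|/\sqrt{1+q^2}$, which is smaller.

For $v=\Sigma A^Ty$ with $\Sigma$ admissible, a valid replacement is

$$\mu\|v\|^2\le v^T\Sigma^{-1}v=(Av)^T(A\Sigma A^T)^{-1}Av\le\frac{L\,\|Av\|^2}{\sigma_{\min}(A)^2}.$$

This loses a factor $\sqrt{L/\mu}$, and the example shows that a loss of this order is unavoidable at that step. Repairing [1] in this way gives a constant of at least $\sqrt{L/\mu}\,C$, whereas $C'\le(L/\mu)^{1/4}C$ for every problem. The example refutes only the intermediate bound, and we know of no counterexample to the locality theorem with constant $C$.

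## VI. Conclusion

Locality at the rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ follows from identity (6), applied to the difference of two multiplier vectors. The resulting constant is at most $2\sqrt{5L/\mu}\,\|b-Ax^*_{UC}\|/\sigma_{\min}(A)$. We leave open whether $\gamma$ can be replaced by $1$ for all objectives, which would give the constant of [1] in the remaining cases.
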